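\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\BIAS}{\mathrm{BIAS}}
\newcommand{\VAR}{\mathrm{VAR}}
\newcommand{\ENT}{\mathrm{ENT}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The exact order of the estimation error of two-layer ReLU networks with weight decay}
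\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constants, the estimation error of a wide two-layer ReLU network trained to a global minimum with weight decay, in regression on a sphere of any fixed dimension $d\ge2$. The upper and lower bounds match for every individual target of finite variation norm, over a range of tuning parameters that contains the optimal one. The rate is the sum of a population bias, a pure-noise variance, and a third term that no tuning can reduce. This term counts the dyadic cubes of directions that carry enough of the target's neurons.
\end{abstract}

Lecu\'e and Shang \cite{LS26} used their Feature Space Decomposition (FSD) method to find the instance-optimal rate of the LASSO with independent Gaussian features. They also treat an infinite-dimensional LASSO, and they interpret its behaviour as feature learning. The present paper carries out their programme for the infinite-dimensional LASSO that a neural network solves. Its features form a continuum, and their correlations come arbitrarily close to one.

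\section{Introduction}

Let $d\ge2$. Let $X$ be a random point of the unit sphere $\mathbb S^d\subset\R^{d+1}$ whose density with respect to the uniform probability measure lies between $1/K$ and $K$. We observe independent copies $X_1,\dots,X_N$ of $X$ and responses $Y_i=f^\star(X_i)+\xi_i$. The target $f^\star$ is Lipschitz, and $\xi\sim\mathcal N(0,\sigma^2I_N)$, with $\sigma>0$, is independent of the design. A two-layer ReLU network of width $W$, with an unpenalized linear term, is trained with weight decay $\lambda>0$ by minimizing
\begin{equation}\label{eq:network}
\frac1{2N}\sum_{i=1}^N\Big(Y_i-a\cdot X_i-\sum_{j=1}^Wc_j(w_j\cdot X_i)_+\Big)^2+\frac\lambda4\sum_{j=1}^W\big(c_j^2+|w_j|^2\big).
\end{equation}
Since $2t_+=t+|t|$, a neuron matters only through a signed mass and a direction in $\Theta=\mathbb S^d/\{\pm1\}$. For a finite signed measure $\nu$ on $\Theta$, with total variation $\|\nu\|_1$, put
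\[
T\nu(x)=\int_\Theta|v\cdot x|\,d\nu(v),\qquad \cF=\big\{x\mapsto T\nu(x)+a\cdot x\big\}.
\]
Thus $\cF$ is the space of functions of finite variation norm. Each $f\in\cF$ determines its measure, which we denote by $\nu_f$. When $W>N$, homogeneity and Carath\'eodory's theorem show that every global minimizer of \eqref{eq:network} solves the LASSO problem \cite{NTS15,Bach17}
\begin{equation}\label{eq:lasso}
\hat f\in\argmin_{f\in\cF}L(f),\qquad L(f)=\frac1{2N}\sum_{i=1}^N\big(Y_i-f(X_i)\big)^2+\lambda\|\nu_f\|_1 .
\end{equation}
Our statements hold simultaneously for all solutions of \eqref{eq:lasso}.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\bP_X)$, and $\|\cdot\|_N$ and $\langle\cdot,\cdot\rangle_N$ for their empirical versions. The estimation error is $\|\hat f-f^\star\|^2$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $d$ and $K$.

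\subsection{Main results}

For $1\le a\le d+1$, let $\pi_a:\R^d\to\Theta$ insert a $1$ in position $a$ and normalize. The sets $\pi_a([-1,1]^d)$ cover $\Theta$. A \emph{cube} $Q$ of level $j\ge0$ is the image under some $\pi_a$ of a dyadic subcube of $[-1,1]^d$ of side $\ell_Q=2^{-j}$. Boundary points are allocated so that each level is a partition of $\Theta$ refining the previous one. Put
\[
\eps=\frac\sigma{\sqrt N},\qquad J(\nu)=\big\{Q:\ \ell_Q^{3/2}\,|\nu|(Q)>\eps\big\}.
\]
This is a finite set, in which cubes of all levels are counted.

Let $f_\lambda$ be the unique minimizer over $\cF$ of the population objective $\frac12\|f-f^\star\|^2+\lambda\|\nu_f\|_1$. Let $\nu_\lambda$ be its measure and let $J_\star=J(\nu_\lambda)$. The rate is
\begin{equation}\label{eq:rate}
r^2=r^2(\lambda)=\|f_\lambda-f^\star\|^2+\sigma^2\,\frac{1+|J_\star|}N+\frac{\sigma^2}N\Big(\frac{\sigma}{\lambda\sqrt N}\Big)^{2d/3}.
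\end{equation}

\begin{Assumption}\label{ass}
Let $\Lambda=\sigma+\Lip(f^\star-f_\lambda)+\|\nu_\lambda\|_1+r^2/\lambda$. Assume that $\Lambda^dr^2\le c_0\sigma^{d+2}$, where $c_0=c_0(d,K)\in(0,1)$ is sufficiently small.
\end{Assumption}

This assumption is only used to compare the random design with its distribution. It involves no sparsity, separation or sign condition on the neurons of the target.

\begin{Theorem}\label{thm:upper}
Under Assumption~\ref{ass},
\[
\bP\big\{\|\hat f-f^\star\|^2\le Cr^2\big\}\ge1-C\exp\big(-c\min\{r^2/\eps^2,N^{1/3}\}\big).
\]
\end{Theorem}

\begin{Theorem}\label{thm:lower}
Under Assumption~\ref{ass},
\[
\bP\big\{\|\hat f-f^\star\|^2\ge cr^2\big\}\ge1-C\exp\big(-c\min\{r^2/\eps^2,N^{1/3}\}\big).
\]
\end{Theorem}

The set $J_\star$ depends on $\lambda$, but this dependence can be removed from the rate. Define
\begin{gather*}
\BIAS(\lambda)=\|f_\lambda-f^\star\|^2,\qquad \VAR(\lambda)=\eps^2(\eps/\lambda)^{2d/3},\\
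\ENT=\inf_{f\in\cF}\big\{\|f-f^\star\|^2+\eps^2(1+|J(\nu_f)|)\big\}.
\end{gather*}

\begin{Theorem}\label{thm:three}
For every target and every $\lambda>0$,
\[
r^2(\lambda)\asymp\BIAS(\lambda)+\VAR(\lambda)+\ENT .
\]
The first term is non-decreasing in $\lambda$, the second is decreasing, and the third does not depend on $\lambda$.
\end{Theorem}

For targets in $\cF$, Assumption~\ref{ass} holds on a range wide enough to identify the error of the optimally tuned network. Put
\[
r_\opt^2=\inf_{\lambda>0}r^2(\lambda),\qquad \rho_N=N^{-\frac{d+3}{2d+3}},\qquad V_N=N^{-\frac{d+3}{2d+4}}.
\]
We shall see that $r_\opt^2=O(\rho_N)=o(V_N)$ for these targets.

\begin{Corollary}\label{cor}
Fix $\sigma$ and any $f^\star\in\cF$ that is not linear. Let $N\to\infty$ and let $\lambda_N\to0$ be deterministic. Each of the following error bounds holds with probability tending to one.
\begin{enumerate}
\item If $\VAR(\lambda_N)\le V_N$, then Assumption~\ref{ass} holds for large $N$, and $\|\hat f-f^\star\|^2\asymp r^2(\lambda_N)$.
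\item Every such sequence, with no condition on $\VAR(\lambda_N)$, gives $\|\hat f-f^\star\|^2\ge cr_\opt^2$. Some sequence gives $\|\hat f-f^\star\|^2\le Cr_\opt^2$.
\end{enumerate}
\end{Corollary}

Theorems~\ref{thm:upper} and~\ref{thm:lower} are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:rest} contains the proofs of Theorem~\ref{thm:three}, Corollary~\ref{cor} and the examples.

\subsection{Examples}

In the examples, $\sigma$ and a non-linear $f^\star\in\cF$ are fixed, $\nu^\star$ is the measure of $f^\star$, and $N$ is large.

\begin{Example}[Finite teachers]\label{ex:teacher}
Suppose that $\nu^\star$ consists of $m$ atoms with arbitrary positions and signs. Then
\[
r_\opt^2\asymp r^2(\eps)\asymp\sigma^2\,\frac{m\log N}N .
\]
Only the threshold on $N$ depends on the teacher. Moreover, $r_\opt^2\ge c\sigma^2(\log N)/N$ for every non-linear $f^\star\in\cF$. So a wide network with weight decay learns no such target at the parametric rate, not even a single neuron.
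\end{Example}

\begin{Example}[Positive output weights]\label{ex:positive}
If $\nu^\star\ge0$, then the universal choice $\lambda=\sigma/\sqrt N$ is optimal:
\[
r_\opt^2\asymp r^2(\eps)\asymp\sigma^2\,\frac{1+|J(\nu^\star)|}N .
\]
Suppose that $\nu^\star$ is Ahlfors regular of dimension $D\in(0,d]$, meaning that small balls of radius $\ell$ centred on its support have mass of order $\ell^D$. Then the error is of order $N^{-(D+3)/(2D+3)}$. This covers Cantor-type measures. It also covers the multi-index target $f^\star(x)=|Px|$, where $P$ is an orthogonal projection of rank $D+1$.
\end{Example}

\begin{Example}[A dichotomy]\label{ex:dichotomy}
The sequence $\rho_N$ is the worst-case rate over a ball of $\cF$. We have
\[
r_\opt^2=o(\rho_N)\quad\Longleftrightarrow\quad\nu^\star\text{ is singular with respect to the uniform measure.}
\]
For every other target, $r_\opt^2/\rho_N$ stays between two positive constants depending on $f^\star$ and $\sigma$. In particular the rate $\rho_N$ is not improved on smooth targets. This contrasts with the absence of saturation for independent features found in \cite[Example 1]{LS26}.
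\end{Example}

\section{What was missing for two-layer networks?}

\subsection{Comparison with existing results}

\paragraph{Worst-case theory.} Bach \cite{Bach17} studied least squares with the variation norm and its adaptation to low-dimensional structure. For inputs in a ball of $\R^d$, Parhi and Nowak \cite{PN23} and Yang and Zhou \cite{YZ24} proved that weight decay attains the minimax rate $\rho_N$ up to logarithms; see \cite{LLS26} for powers of the ReLU. The global entropy of the variation ball was determined by Siegel and Xu \cite{SX24}. The lower bounds in these works concern the hardest target in a class, so they do not give the error at a specified $f^\star$ and $\lambda$. Akiyama and Suzuki \cite{AS23} obtain fast upper bounds for finite teachers under non-degeneracy conditions. Petrini, Cagnetta, Vanden-Eijnden and Wyart \cite{PCVW22} predicted that learned features do worse than fixed ones on smooth targets, using asymptotic arguments and simulations in a noiseless model.

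\paragraph{Instance-wise theory.} Chatterjee \cite{Cha14} characterizes the error of convex least squares through a localized Gaussian width, and Han \cite{Han22} gives a counterpart for Gaussian designs. Such characterizations leave the width to be computed, and that computation is the main difficulty here. Bellec's noise barrier and large signal bias \cite{Bel18} are general lower bounds analogous to $\VAR$ and $\BIAS$. Signal-dependent bounds are available for univariate convex regression and trend filtering \cite{GS15,GLCS20}.

The closest work is \cite{LS26}, and the form of \eqref{eq:rate} is modelled on it. To our knowledge, matching bounds at every target were not known for multivariate networks.

\subsection{Insights into weight decay}

\paragraph{The estimation subspace.} Let $v_Q$ be the centre of a cube $Q$. For $v\in Q$, the neuron $|v\cdot x|$ is the sum of the gated linear function $(v\cdot x)\sign(v_Q\cdot x)$ and a remainder of norm $O(\ell_Q^{3/2})$. We refine the cubes until the remainders, weighted by the mass that they carry, fall below the noise level. The gated linear functions of the resulting partition span the estimation subspace in the sense of the FSD. The remainders play the role of the free part.

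Following an idea of Gluskin \cite{Glu89}, we control the free part with \v Sid\'ak's inequality, which avoids logarithmic losses. We also need to prevent large masses of opposite signs from cancelling inside a cube. The usual tool is a non-degenerate dual certificate \cite{DP15}, which a general target does not have. Lemma~\ref{lem:key} obtains a substitute by multiplying the population certificate by a smooth weight.

\paragraph{The local geometry of the variation ball.} Moving mass inside a cube costs nothing in penalty. If $Q\in J_\star$, the move changes the function enough to fit one component of the noise. The lower bound requires these moves to be combined with a total displacement of only $\eps\sqrt{|J_\star|}$. That is not automatic. An atom can be spread out but cannot be concentrated further, so the moves are one-sided and their effects may add up without cancellation. The following deterministic statement resolves this, and it is the main new ingredient of the paper.

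\begin{Proposition}\label{prop:packing}
There is a constant $k_0$ with the following property. Let $\nu$ be any finite signed measure with $k=|J(\nu)|\ge k_0$. Then there is a finite set $\cP\subset\cF$ with $\log|\cP|\ge ck$ such that, for all distinct $g,g'\in\cP$,
\[
\|\nu+\nu_g\|_1\le\|\nu\|_1,\qquad\|g\|\le\eps\sqrt k,\qquad\|g-g'\|\ge c\,\eps\sqrt k .
\]
If $\nu\ge0$, then each $\nu+\nu_g$ is positive and has the same mass as $\nu$.
\end{Proposition}

By duality, the proposition reduces to showing that a function of small Sobolev norm cannot have deep wells in many dyadic cubes. We prove this by reduction to polynomials. Such reductions go back to Yomdin \cite{Yom83}, and Buhovsky et al.\ \cite{BPPPSS22} use one to count topological features of a fixed depth. Here the depth varies with the scale, and nested wells must be counted separately.

\section{What does the third term mean for statistics?}

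\subsection{The bias-variance decomposition}

For the LASSO with feature variances $\sigma_j$, the FSD bias of \cite{LS26} is exactly the population bias. Their estimation variance $\sigma^2|J_\star|/N$ is at most twice this bias plus twice the pure-noise term $\eps^2\sum_j\E(|G|-\lambda/(\eps\sqrt{\sigma_j}))_+^2$, where $G\sim\mathcal N(0,1)$. This follows from the inequality $1\le2t^2+2\E(|G|-t)_+^2$, which appears in their proof. In their regime, therefore, the error is determined by two simpler problems, one without noise and one without signal.

For networks this is false. Take $f^\star\equiv1$ and $\lambda=\eps$. Then $\BIAS+\VAR$ is of order $1/N$, while the error is of order $\rho_N$. The term $\ENT$ measures an interaction: the neurons that represent the signal also supply the mass with which the noise is fitted. The monotone structure sought in \cite{LS26} nevertheless survives. By Theorem~\ref{thm:three}, $r^2(\lambda_2)\le C\max\{r^2(\lambda_1),r^2(\lambda_3)\}$ whenever $\lambda_1\le\lambda_2\le\lambda_3$.

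\subsection{Local minimax optimality}

Let $\nu^\star\ge0$ be non-zero and let $k=|J(\nu^\star)|$. Consider the targets within distance $\eps\sqrt k$ of $f^\star$ whose measures are positive with the same mass as $\nu^\star$. Fano's inequality, applied to a small multiple of the set in Proposition~\ref{prop:packing}, shows that every estimator has error at least $c\eps^2k$ at one of these targets, with probability bounded below. Theorems~\ref{thm:upper} and~\ref{thm:three} and inequality \eqref{eq:source} below show that, for large $N$, the network with $\lambda=\eps$ has error at most $C\eps^2k$ at all of them. At every such target the instance-optimal rate is therefore also the local minimax rate.

\section{Summary and Outlook}

The error of weight decay at a given target is described, up to constants, by the population bias, an explicit function of $\lambda$, and a count of dyadic cubes.

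The results have the following limits. They concern global minimizers with Gaussian noise, and they say nothing about training dynamics. The network has no hidden biases, and its linear term is not penalized. The constants depend on $d$. Finally, Assumption~\ref{ass} excludes very rough targets and tuning parameters close to interpolation. For the latter we prove only the lower bound of Proposition~\ref{prop:small}, and we do not know whether \eqref{eq:rate} remains sharp there.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Throughout, $s=(d+3)/2$, and $H^s$ is the Sobolev space on $\Theta$, identified with a space of even functions on $\mathbb S^d$. The standard facts that we use are stated in Section~\ref{sec:tools}.

\subsection{A partition adapted to a measure}

Two cubes of the same level are \emph{neighbours} if their distance is at most their side. In particular, each cube is its own neighbour, and each has at most $C$ neighbours. For every cube $Q$, fix a bump $\chi_Q$ of scale $\ell_Q$ (see Lemma~\ref{lem:bumps}) such that $\mathbf 1_Q\le\chi_Q\le1$ and $\chi_Q$ vanishes outside the neighbours of $Q$.

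\begin{Lemma}\label{lem:partition}
Given $\nu$ and $\lambda$, let $n=1+|J(\nu)|+(\eps/\lambda)^{2d/3}$. There are a partition $\cL$ of $\Theta$ into cubes and a smooth function $\omega\ge0$ with the following properties.
\begin{enumerate}
\item $|\cL|\le Cn$, and $\ell_Q\ge c\min\{1,\lambda/\eps,\eps/\|\nu\|_1\}^{2/3}$ for $Q\in\cL$.
\item $\omega\ge\eps\ell_Q^{3/2}$ on each $Q\in\cL$. Moreover $\|\omega\|_\infty\le C\lambda$, $\|\omega\|_{H^s}\le C\eps\sqrt n$ and $\int\omega\,d|\nu|\le C\eps^2n$.
\item Every measure $\mu$ satisfies $\eps^2|J(\mu)|\le C\eps^2n+C\int\omega\,d|\mu|$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Call $Q$ \emph{coarse} if $\eps\ell_Q^{3/2}>\lambda$ or if $Q$ has a neighbour in $J(\nu)$. There are at most $Cn$ coarse cubes. Let $\cL$ consist of the maximal cubes that are not coarse. They partition $\Theta$, and each has level $0$ or a coarse parent. This gives item 1.

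Put $\omega=\eps\sum_{Q\in\cL}\ell_Q^{3/2}\chi_Q$. Each $Q\in\cL$ satisfies $\eps\ell_Q^{3/2}\le\lambda$ and $\ell_Q^{3/2}\int\chi_Q\,d|\nu|\le C\eps$. The bumps of one level have bounded overlap, so summing a geometric series gives $\|\omega\|_\infty\le C\lambda$. Lemma~\ref{lem:bumps} bounds $\|\omega\|_{H^s}$. This gives item 2.

A cube that is not coarse is contained in some $Q\in\cL$. The number of cubes of $J(\mu)$ contained in $Q$ is at most $\eps^{-1}\sum_{R\subset Q}\ell_R^{3/2}|\mu|(R)\le C\eps^{-1}\ell_Q^{3/2}|\mu|(Q)$. Summing over $Q$ gives item 3.
\end{proof}

\subsection{The population excess objective}

Put $b=f^\star-f_\lambda$ and $\eta(v)=\E[b(X)|v\cdot X|]$. Perturb $f_\lambda$ by linear functions, by single neurons, and by multiples of $T\nu_\lambda$. Optimality shows that $b$ is orthogonal to linear functions, that $|\eta|\le\lambda$, and that $\int\eta\,d\nu_\lambda=\lambda\|\nu_\lambda\|_1$. Hence $\eta\,d\nu_\lambda=\lambda\,d|\nu_\lambda|$. Define
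\[
D(f)=\lambda\|\nu_f\|_1-\int\eta\,d\nu_f=\lambda\|\nu_f\|_1-\lambda\|\nu_\lambda\|_1-\langle b,f-f_\lambda\rangle\ \ge0 .
\]
The population objective at $f$ exceeds its minimum by $\cE(f)=\frac12\|f-f_\lambda\|^2+D(f)$.

\begin{Lemma}\label{lem:key}
Let $\omega$ and $n$ be given by Lemma~\ref{lem:partition} for $\lambda$ and any measure $\nu$. For $f\in\cF$, put $U=(\eps\sqrt n+\|b\|)\|f-f_\lambda\|$. Then
\[
-CU\le\int\omega\,d|\nu_f|-\int\omega\,d|\nu_\lambda|\le CU+CD(f).
\]
\end{Lemma}

\begin{proof}
Let $\zeta=\omega\eta/\lambda$. We have $\|\eta\|_\infty\le\lambda$, and $\|\eta\|_{H^s}\le C\|b\|$ by Lemma~\ref{lem:cosine}. The product estimate \eqref{eq:product} gives $\|\zeta\|_{H^s}\le C(\eps\sqrt n+\|b\|)$. Since $\int\zeta\,d\nu_\lambda=\int\omega\,d|\nu_\lambda|$,
\[
\int\omega\,d|\nu_f|-\int\omega\,d|\nu_\lambda|=\int\frac\omega\lambda\,\big(\lambda\,d|\nu_f|-\eta\,d\nu_f\big)+\int\zeta\,d(\nu_f-\nu_\lambda).
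\]
The measure in parentheses is positive and has mass $D(f)$, so the first term lies in $[0,CD(f)]$. By Lemma~\ref{lem:cosine}, the second is at most $CU$ in absolute value.
\end{proof}

For the rest of Sections~\ref{sec:upper} and~\ref{sec:lower}, Assumption~\ref{ass} is in force, and $\cL$ and $\omega$ are built from $\nu=\nu_\lambda$. Thus $\eps^2n\le r^2$. For $A\ge1$, let $\cW_A$ be the set of functions $g+tb$ with $|t|\le1$, $g\in\cF$ and
\begin{equation}\label{eq:W}
\|g\|\le Ar,\qquad\int\omega\,d|\nu_g|\le A^2r^2,\qquad\|\nu_g\|_1\le A^2\Lambda .
\end{equation}
There is a constant $C_1\ge1$ such that, for every $B\ge1$,
\begin{equation}\label{eq:loc}
\cE(f)\le B^2r^2\quad\Longrightarrow\quad g=f-f_\lambda\text{ satisfies \eqref{eq:W} with }A=C_1B .
\end{equation}
Indeed, $\|g\|\le\sqrt2Br$, and Lemma~\ref{lem:key} gives the second condition. The third follows from $\lambda\|\nu_f\|_1=\lambda\|\nu_\lambda\|_1+D(f)+\langle b,g\rangle\le\lambda\|\nu_\lambda\|_1+3B^2r^2$.

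\subsection{Decomposition of the noise}

Assumption~\ref{ass} gives $r\le\sigma\le\Lambda$ and $(\Lambda/\sigma)^2\le(\Lambda/\sigma)^d\le\sigma^2/r^2\le N$. Also $\lambda\ge\eps^2/\Lambda$. Lemma~\ref{lem:partition} therefore gives $|\cL|\le CN$ and $\ell_Q\ge c(\eps/\Lambda)^{2/3}\ge cN^{-2/3}$ for $Q\in\cL$.

Represent the points of each $Q\in\cL$ by unit vectors through its chart, which is $1$-Lipschitz. Let $v_R$ denote the centre of a cube $R\subset Q$. The slab $S_Q=\{x:|v_Q\cdot x|\le\sqrt d\,\ell_Q\}$ has probability at most $C\ell_Q$. Let $\Omega_{\rm slab}$ be the event that each $S_Q$, $Q\in\cL$, contains at most $2CN\ell_Q$ design points. Chernoff's bound gives $\bP(\Omega_{\rm slab}^c)\le C\exp(-cN^{1/3})$.

\begin{Proposition}\label{prop:noise}
Fix $\kappa\in(0,1]$ and a design in $\Omega_{\rm slab}$. There is a random variable $\Gamma\ge0$ such that, for all $h=g+tb$ with $g\in\cF$ and $t\in\R$,
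\begin{equation}\label{eq:noise}
|\langle\xi,h\rangle_N|\le\Gamma\|h\|_N+\kappa\int\omega\,d|\nu_g| .
\end{equation}
It satisfies $\E_\xi\Gamma\le C_\kappa r$ and $\bP_\xi\{\Gamma>C_\kappa r\}\le\exp(-r^2/\eps^2)$, where $C_\kappa$ depends only on $d,K,\kappa$.
\end{Proposition}

\begin{proof}
Identify functions with their vectors of values in $\R^N$. Let $V$ be spanned by $b$, the linear functions, and the functions $x_i\sign(v_Q\cdot x)$ for $Q\in\cL$ and $i\le d+1$. Then $\dim V\le C|\cL|$.

For $v\in Q\in\cL$, put $q_v(x)=|v\cdot x|-(v\cdot x)\sign(v_Q\cdot x)$. We have $q_{v_Q}=0$ and $|q_v-q_{v'}|\le2|v-v'|\mathbf 1_{S_Q}$ for $v,v'\in Q$. If $R\subset Q$ lies $m\ge1$ levels below $Q$ and has parent $R'$, put $h_R=q_{v_R}-q_{v_{R'}}$. Then
\[
\|h_R\|_N\le C2^{-m}\ell_Q^{3/2},\qquad q_v=\sum_{v\in R\subsetneq Q}h_R .
\]
Let $\mathcal K$ be the set of $y\in V^\perp$ such that $|\langle\sigma y,h_R\rangle_N|\le\frac\kappa3\,2^{-m/2}\eps\ell_Q^{3/2}$ for all such $Q$, $m$ and $R$. The function $h-\int q_v\,d\nu_g(v)$ belongs to $V$, and $\sum_{m\ge1}2^{-m/2}<3$. Hence every $y\in\mathcal K$ satisfies
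\[
|\langle\sigma y,h\rangle_N|\le\kappa\sum_{Q\in\cL}\eps\ell_Q^{3/2}|\nu_g|(Q)\le\kappa\int\omega\,d|\nu_g| .
\]
By the Cauchy--Schwarz inequality, \eqref{eq:noise} holds with $\Gamma=\eps\dist(\xi/\sigma,\mathcal K)$, the distance being Euclidean.

If $y$ is a standard Gaussian vector of $V^\perp$, then $\langle\sigma y,h_R\rangle_N$ has standard deviation at most $\eps\|h_R\|_N$. \v Sid\'ak's inequality gives
\[
\bP\{y\in\mathcal K\}\ge\prod_{m\ge1}\bP\{|G|\le c\kappa2^{m/2}\}^{2^{md}|\cL|}\ge e^{-C_\kappa|\cL|}.
\]
The components of $\xi$ in $V$ and $V^\perp$ are independent. Maurey's inequality therefore yields
\[
\E_\xi\exp\big(\Gamma^2/(4\eps^2)\big)\le2^{\dim V/2}e^{C_\kappa|\cL|}.
\]
Since $|\cL|\le Cr^2/\eps^2$, the inequalities of Jensen and Markov finish the proof.
\end{proof}

\subsection{Restricted Isomorphic Property}

\begin{Proposition}\label{prop:rip}
Let $A\ge1$ and $\tau\in(0,1]$. If $c_0$ is small enough in terms of $A,\tau,d,K$, then with probability at least $1-\exp(-r^2/\eps^2)$,
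\[
\Delta_A:=\sup_{h\in\cW_A}\big|\|h\|_N^2-\|h\|^2\big|\le\tau r^2 .
\]
\end{Proposition}

\begin{proof}
Every $h\in\cW_A$ has $\|h\|\le2Ar$ and, by Lemma~\ref{lem:cosine}, $\Lip(h)\le CA^2\Lambda$. Averaging over a cap of radius $\delta\le1$ gives $\|h\|_\infty\le C\delta^{-d/2}\|h\|+\delta\,\Lip(h)$. The choice $\delta=(r/\Lambda)^{2/(d+2)}$ gives
\[
\|h\|_\infty\le\theta\sigma,\qquad\theta=CA^2c_0^{1/(d+2)} .
\]
We may assume $\theta\le1$. Symmetrization, contraction and the comparison of Rademacher with Gaussian averages give $\E\Delta_A\le C\theta\,\E\sup_{\cW_A}|\langle\xi,h\rangle_N|$.

On $\Omega_{\rm slab}$, Proposition~\ref{prop:noise} with $\kappa=1$ bounds the conditional expectation of this supremum by $Cr(4A^2r^2+\Delta_A)^{1/2}+A^2r^2\le C(A^2r^2+\Delta_A)$. Outside $\Omega_{\rm slab}$ it is at most $\sigma^2$, and $\sigma^2\bP(\Omega_{\rm slab}^c)\le C\eps^2\le Cr^2$. Thus $\E\Delta_A\le C\theta(A^2r^2+\E\Delta_A)$. Since $\Delta_A$ is bounded, $\E\Delta_A\le C\theta A^2r^2$ when $\theta$ is small.

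The functions $h^2$ are bounded by $\theta^2\sigma^2$ and have second moments at most $4\theta^2\sigma^2A^2r^2$. Talagrand's inequality with $t=r^2/\eps^2$ gives $\Delta_A\le C\theta A^2r^2$ with the stated probability. Finally, take $c_0$ so small that $C\theta A^2\le\tau$.
\end{proof}

\subsection{End of the proof of Theorem~\ref{thm:upper}}

Let $g=f-f_\lambda$. Expanding the squares gives
\[
L(f)-L(f_\lambda)=\cE(f)-\langle\xi,g\rangle_N+\tfrac12\big(\|g-b\|_N^2-\|g-b\|^2\big)-\tfrac12\big(\|b\|_N^2-\|b\|^2\big).
\]
Hence, if $g$ satisfies \eqref{eq:W},
\begin{equation}\label{eq:basic}
\big|L(f)-L(f_\lambda)-\cE(f)+\langle\xi,g\rangle_N\big|\le\Delta_A .
\end{equation}

Take $\kappa=1/(4C_1^2)$. Then choose $B\ge4$ with $2C_\kappa C_1B+1\le B^2/2$, and put $A=C_1B$. Work on the intersection of $\Omega_{\rm slab}$, $\{\Gamma\le C_\kappa r\}$ and $\{\Delta_A\le r^2\}$. If $\cE(f)=B^2r^2$, then $\|g\|_N\le2Ar$, and \eqref{eq:loc}, \eqref{eq:noise} and \eqref{eq:basic} give
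\[
L(f)-L(f_\lambda)\ge\big(B^2-2C_\kappa A-\kappa A^2-1\big)r^2\ge B^2r^2/4 .
\]
Suppose that a minimizer had $\cE(\hat f)>B^2r^2$. The segment from $f_\lambda$ to $\hat f$ would contain an $f$ with $\cE(f)=B^2r^2$, and convexity would give $L(f)\le L(f_\lambda)$. This is a contradiction, so
\begin{equation}\label{eq:strong}
\cE(\hat f)\le B^2r^2 .
\end{equation}
In particular $\|\hat f-f^\star\|\le(\sqrt2B+1)r$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Sections~\ref{sec:wells} and~\ref{sec:packing} are deterministic and do not use Assumption~\ref{ass}.

\subsection{Counting wells}\label{sec:wells}

\begin{Lemma}\label{lem:poly}
Let $P$ be a polynomial on $\R^d$ of degree at most $m$. Let $E\subset\R^d$ be a finite set whose points are at mutual distance at least $1$. Suppose that
\[
\nabla^2P(x)\succeq I\quad\text{and}\quad|\nabla P(x)-\nabla P(y)|\le H|x-y|^{3/4}\qquad\text{for all }x,y\in E .
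\]
Then $|E|$ is bounded in terms of $d$, $m$ and $H$.
\end{Lemma}

\begin{proof}
Fix $x_0\in E$, and let
\[
S=\big\{x:\ \nabla^2P(x)\succeq I,\ |\nabla P(x)-\nabla P(x_0)|\le H|x-x_0|^{3/4}\big\}\supset E .
\]
These sets form a semi-algebraic family indexed by $(P,x_0)$. By Lemma~\ref{lem:sa}, the set $\{|x-x_0|:x\in S\}$ is a union of boundedly many points and open intervals. On each interval there is a $C^1$ curve $x(t)\in S$, with $|x(t)-x_0|=t$, along which every $\partial_iP$ is monotone.

Along such a curve $|x'|\ge1$, so $|\frac d{dt}\nabla P(x(t))|\ge1$. If the interval contains $[t,2t]$, then
\[
t\le\sum_{i=1}^d\big|\partial_iP(x(2t))-\partial_iP(x(t))\big|\le2dH(2t)^{3/4},
\]
which bounds $t$. Consequently, the distances from $x_0$ to the other points of $E$ fall in at most $M=M(d,m,H)$ of the intervals $[2^i,2^{i+1})$.

We claim that a finite set with this property at each of its points has at most $C^M$ elements. This is clear for $M=0$. If the set has diameter $\delta>0$, split it into at most $C$ subsets of diameter at most $\delta/4$. Each point is at distance at least $\delta/2$ from some other point of the whole set. The dyadic interval containing that distance lies in $(\delta/4,\infty)$. So each subset has the property with $M-1$, and the claim follows by induction.
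\end{proof}

\begin{Lemma}\label{lem:wells}
Let $\phi\in H^s(\R^d)$, and let $p:\R^d\to\R^d$ satisfy $|p(x)-p(y)|\le H|x-y|^{1/2}$. Call a closed dyadic cube $Q\subset\R^d$ of side $\ell\le1$ a \emph{well} if there is $x_Q\in Q$ such that
\[
\phi(y)-\phi(x_Q)-p(x_Q)\cdot(y-x_Q)\ge\ell^{3/2}\qquad\text{whenever }|y-x_Q|=\ell .
\]
Then the number of wells, of all sizes, is at most $C(d,H)\|\phi\|_{H^s}^2$.
\end{Lemma}

\begin{proof}
Constants in this proof may depend on $H$. By Lemma~\ref{lem:spline}, $\phi=\sum_{i\ge0}\phi_i$ with
\[
\phi_i=\sum_kc_{ik}2^{-3i/2}\mathsf B(2^i\cdot-k),\qquad\sum_{i,k}c_{ik}^2\le C\|\phi\|_{H^s}^2 .
\]
Let $Q$ be a well of side $\ell=2^{-j}$, and let $U_Q$ be the closed ball of radius $\ell$ about $x_Q$. Say that the index $(i,k)$ \emph{marks} $Q$ if the support of $\mathsf B(2^i\cdot-k)$ meets $U_Q$ and $|c_{ik}|>\beta2^{|i-j|/4}$. Here $\beta>0$ is a small constant.

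\emph{Step 1: every well is marked.} Suppose that no index of level $i$ marks $Q$. Then $|\nabla^t\phi_i|\le C\beta2^{|i-j|/4}2^{i(t-3/2)}$ on $U_Q$ for $t=1,2$. Hence, for $y\in U_Q$,
\begin{align}
|\phi_i(y)-\phi_i(x_Q)-\nabla\phi_i(x_Q)\cdot(y-x_Q)|&\le C\beta2^{|i-j|/4}\min\{2^{i/2}\ell^2,2^{-i/2}\ell\}\notag\\
&=C\beta2^{-|i-j|/4}\ell^{3/2}.\label{eq:taylor}
\end{align}
Fix $\beta$ so that the sum of these bounds over $i$ is at most $\ell^{3/2}/2$. If $Q$ were not marked, then $(\nabla\phi(x_Q)-p(x_Q))\cdot(y-x_Q)$ would be positive for all $y\in\partial U_Q$. This is impossible.

Assign each well to a marking index of the largest possible level, which exists because the coefficients are bounded. An index $(i,k)$ can mark wells of side $2^{-j}$ only when $2^{|i-j|/4}<|c_{ik}|/\beta$. This leaves at most $Cc_{ik}^2$ values of $j$. It therefore suffices to show that, for fixed $i,k,j$, at most $C$ wells of side $2^{-j}$ are assigned to $(i,k)$. If $i\ge j$, this follows from the size of the support. Assume from now on that $i<j$.

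\emph{Step 2: a point of large curvature.} Put
\[
\Phi=\sum_{i'\le i}\phi_{i'},\qquad p_Q=p(x_Q)-\sum_{i'>i}\nabla\phi_{i'}(x_Q).
\]
No index of level $i'>i$ marks $Q$. So \eqref{eq:taylor} gives $\Phi(y)-\Phi(x_Q)-p_Q\cdot(y-x_Q)\ge\ell^{3/2}/2$ on $\partial U_Q$. The $C^2$ function $\Phi(y)-p_Q\cdot y-\frac14\ell^{-1/2}|y-x_Q|^2$ therefore attains its minimum over $U_Q$ at an interior point $y_Q$. At this point,
\begin{equation}\label{eq:contact}
\nabla^2\Phi(y_Q)\succeq\tfrac12\ell^{-1/2}I,\qquad|\nabla\Phi(y_Q)-p_Q|\le\tfrac12\ell^{1/2}.
\end{equation}

\emph{Step 3: reduction to one polynomial.} The points $y_Q$ lie within $2\ell$ of the support of $\mathsf B(2^i\cdot-k)$. We may keep a fixed proportion of the wells so that the $x_Q$ are $4\ell$-separated and all the $y_Q$ lie in one closed dyadic cube of side $2^{-i}$. On this cube, $\Phi$ and its first two derivatives agree with those of a polynomial $P$ of bounded degree.

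Take two of the remaining wells $Q,Q'$, and let $t=|x_Q-x_{Q'}|$. For $i'>i$, every spline of level $i'$ whose support contains $x_Q$ or $x_{Q'}$ has a coefficient bounded by $\beta2^{|i'-j|/4}$. Only boundedly many splines of each level are involved, so
\[
|p_Q-p_{Q'}|\le Ht^{1/2}+C\sum_{i'>i}2^{|i'-j|/4}\min\{2^{-i'/2},2^{i'/2}t\}\le C\ell^{-1/4}t^{3/4}.
\]
For the last inequality, write $\delta=2^{-i'}$. The summand is $\ell^{-1/4}\delta^{-1/4}t$ for $\delta\ge t$, it is $\ell^{-1/4}\delta^{3/4}$ for $\ell\le\delta\le t$, and it is $\ell^{1/4}\delta^{1/4}$ for $\delta\le\ell$.

Since $|y_Q-y_{Q'}|\ge t/2\ge2\ell$, this bound and \eqref{eq:contact} show that Lemma~\ref{lem:poly} applies to the polynomial $2\ell^{-3/2}P(\ell\,\cdot)$ and the points $y_Q/\ell$. Their number is therefore bounded.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:packing}}\label{sec:packing}

\emph{Step 1: test functions.} Replacing $\nu$ by $-\nu$ if necessary, a fixed proportion of the cubes of $J(\nu)$ come from one chart $\pi_a$ and satisfy $\ell_Q^{3/2}\nu^+(Q)\ge\eps/2$. We work in this chart and extend compactly supported functions by zero to $\Theta$.

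Fix $\Psi\in C_c^\infty(\R^d)$ with $\Psi(y)=3|y|^2$ for $|y|\le\sqrt d+1$. If $Q$ has centre $o_Q$, put $\psi_Q(y)=\ell_Q^{3/2}\Psi((y-o_Q)/\ell_Q)$. Let $m$ be a large constant. By pigeonholing, we can select a family $\cG$ of $k'\ge ck$ of these cubes with two properties: all levels are congruent modulo $m$, and the $\psi_Q$ of each level have disjoint supports. For $z\in\{\pm1\}^{\cG}$, let
\[
Z_z=\sum_{Q\in\cG}z_Q\psi_Q .
\]
The part of $Z_z$ of level $i$ has derivatives of order $t\le2$ bounded by $C2^{i(t-3/2)}$, with $C$ independent of $m$. Summing over levels gives $|\nabla Z_z(x)-\nabla Z_z(y)|\le C|x-y|^{1/2}$.

Let $Q\in\cG$ have level $j$ and $z_Q=1$. Take $x\in Q$ and $|y-x|=\ell_Q$. Level $j$ contributes exactly $3\ell_Q^{3/2}$ to the first-order Taylor remainder of $Z_z$ between $x$ and $y$. Any other level $i$ contributes at most $C2^{-|i-j|/2}\ell_Q^{3/2}$ in absolute value. For $m$ large enough,
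\begin{equation}\label{eq:Zwell}
Z_z(y)-Z_z(x)-\nabla Z_z(x)\cdot(y-x)\ge2\ell_Q^{3/2}.
\end{equation}

\emph{Step 2: duality.} Call $z$ \emph{good} if it has at least $k'/2$ positive entries, and fix a good $z$. Let $\mathcal M$ be the weak-$*$ compact set of positive measures with the same mass as $\nu^+$. Write $T^*u(v)=\E[u(X)|v\cdot X|]$. For $\alpha>0$, Sion's minimax theorem gives
\begin{equation}\label{eq:sion}
\max_{\mu\in\mathcal M}\Big\{\int Z_z\,d(\mu-\nu^+)-\alpha\sqrt{k'}\,\|T(\mu-\nu^+)\|\Big\}=\inf_{\|u\|\le\alpha\sqrt{k'}}\int\gamma_u\,d\nu^+,
\end{equation}
where $\gamma_u=\max_\Theta(Z_z-T^*u)-(Z_z-T^*u)\ge0$.

Fix such a $u$. Let $\phi$ be $T^*u$, read in the chart and multiplied by a fixed smooth cutoff equal to $1$ on $[-2,2]^d$. Lemma~\ref{lem:cosine} gives $\|\phi\|_{H^s(\R^d)}^2\le C\alpha^2k'$. Suppose that $z_Q=1$ and that $\gamma_u(x)\le\ell_Q^{3/2}$ for some $x\in Q$. For $|y-x|=\ell_Q$, inequality \eqref{eq:Zwell} gives
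\[
\phi(y)-\phi(x)=Z_z(y)-Z_z(x)+\gamma_u(y)-\gamma_u(x)\ge\nabla Z_z(x)\cdot(y-x)+\ell_Q^{3/2}.
\]
So $Q$ is a well for $\phi$ and $p=\nabla Z_z$. By Lemma~\ref{lem:wells}, there are at most $k'/4$ wells if $\alpha$ is a small enough constant.

Hence there is a family $\cG'\subset\cG$ of at least $k'/4$ cubes such that $\gamma_u>\ell_Q^{3/2}$ everywhere on each $Q\in\cG'$. The cubes containing a given point have distinct dyadic sides, so $\sum_{Q\in\cG'}\ell_Q^{3/2}\mathbf 1_Q\le2\gamma_u$. It follows that
\[
\int\gamma_u\,d\nu^+\ge\frac12\sum_{Q\in\cG'}\ell_Q^{3/2}\nu^+(Q)\ge\frac{\eps k'}{16}.
\]

Let $\mu$ attain the maximum in \eqref{eq:sion}. Then $g=T(\mu-\nu^+)$ satisfies $\int Z_z\,d\nu_g\ge\eps k'/16+\alpha\sqrt{k'}\|g\|$. Put $g_z=\min\{1,\eps\sqrt{k'}/\|g\|\}\,g$ and $c_1=\min\{1/16,\alpha\}$. We obtain
\[
\|g_z\|\le\eps\sqrt{k'},\qquad\int Z_z\,d\nu_{g_z}\ge c_1\eps k',\qquad\nu^++\nu_{g_z}\in\mathcal M .
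\]
The last property implies $\|\nu+\nu_{g_z}\|_1\le\|\nu\|_1$, as well as the claim about positive $\nu$.

\emph{Step 3: counting.} Lemma~\ref{lem:bumps} gives $\sum_{Q\in\cG}(\int\psi_Q\,d\nu_g)^2\le C_2^2\|g\|^2$ for every $g\in\cF$. Let $\cP$ be a maximal $c_1\eps\sqrt{k'}/(2C_2)$-separated subset of $\{g_z:z\text{ good}\}$. By the Cauchy--Schwarz inequality, each good $z$ admits $g\in\cP$ with $\int Z_z\,d\nu_g\ge c_1\eps k'/2$. For a fixed $g\in\cP$ and a uniformly random $z$, Hoeffding's inequality bounds the probability of this event by $\exp(-c_1^2k'/(8C_2^2))$. At least half of all $z$ are good. Therefore $|\cP|\ge\frac12\exp(c_1^2k'/(8C_2^2))$, which proves the proposition. \qed

\subsection{End of the proof of Theorem~\ref{thm:lower}}

We bound the gain $\mathsf G=L(f_\lambda)-L(\hat f)\ge0$ from both sides. Keep $B\ge4$ and $A=C_1B$ from Section~\ref{sec:upper}. We shall choose a small constant $\kappa$, then $\tau\le\kappa$ in terms of $\kappa$, and finally $c_0$ through Proposition~\ref{prop:rip}. We may assume $r^2/\eps^2\ge(k_0+2)/\kappa$, since otherwise the claim is empty for a suitable $C$.

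\paragraph{Two families of perturbations.} Let $k_1=|J_\star|$. If $k_1\ge k_0$, let $\cP_1$ be the set given by Proposition~\ref{prop:packing} for $\nu_\lambda$.

Let $k_2=c_2(\eps/\lambda)^{2d/3}$, where $c_2\le1$ is chosen below, and suppose $k_2\ge1$. The even spherical polynomials of degree at most $Ck_2^{1/d}$ form a space of dimension at least $k_2$. Its ball of radius $\eps\sqrt{k_2}$ contains a $\frac12\eps\sqrt{k_2}$-separated set $\cP_2$ with at least $2^{k_2}$ elements. By Lemma~\ref{lem:cosine}, each $g\in\cP_2$ satisfies
\[
\lambda\|\nu_g\|_1\le C\lambda k_2^{s/d}\|g\|\le Cc_2^{3/(2d)}\eps^2k_2 .
\]
Call $i\in\{1,2\}$ \emph{active} if $\eps^2k_i>\kappa r^2$. The set $\cP_i$ is defined for every active $i$.

For active $i$, let $2\alpha\eps^2k_i$, with $\alpha\in(0,1]$, be the lower bound on $\E_\xi\max_{g\in\cP_i}\langle\xi,g\rangle_N$ that Sudakov's inequality gives when the empirical separation of $\cP_i$ is at least half the separation stated above. The constant $\alpha$ can be taken to depend only on $d$ and $K$. Fix $c_2$ so that $Cc_2^{3/(2d)}\le\alpha$. For $g\in\cP_i$ and $\theta\in[0,1]$, convexity of $\|\cdot\|_1$ now gives
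\begin{equation}\label{eq:cost}
\cE(f_\lambda+\theta g)\le\tfrac12\theta^2\eps^2k_i+\theta\|b\|\eps\sqrt{k_i}+\theta\alpha\eps^2k_i\le4r^2 .
\end{equation}
By \eqref{eq:loc}, the functions $\theta g$, and the differences of two elements of $\cP_i$, satisfy \eqref{eq:W}.

\paragraph{Stochastic argument.} Work on $\Omega_{\rm slab}\cap\{\Delta_A\le\tau r^2\}$. If $\tau\le c\kappa$, each active $\cP_i$ keeps half of its stated separation in $\|\cdot\|_N$. Its elements, and $b$, have empirical norm at most $2r$. By Gaussian concentration, outside an event of conditional probability $3\exp(-\kappa^2r^2/(8\eps^2))$,
\[
\langle\xi,b\rangle_N\le\kappa r^2\qquad\text{and}\qquad\max_{g\in\cP_i}\langle\xi,g\rangle_N\ge2\alpha\eps^2k_i-\kappa r^2\quad\text{for active }i .
\]
We also require \eqref{eq:strong}, and the bound $\Gamma\le C_\kappa r$ of Proposition~\ref{prop:noise} for the present $\kappa$. The intersection of these events has the probability claimed in the theorem.

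\paragraph{Deterministic argument.} Let $i$ be active. Compare $\hat f$ with $f_\lambda+\theta g$, where $g$ attains the above maximum and $\theta=\alpha/5$. Use \eqref{eq:basic}, \eqref{eq:cost} and $\theta\|b\|\eps\sqrt{k_i}\le\frac18\|b\|^2+2\theta^2\eps^2k_i$. This gives
\begin{equation}\label{eq:gainlow}
\mathsf G\ge\frac{\alpha^2}{10}\eps^2k_i-\frac18\|b\|^2-2\kappa r^2 .
\end{equation}
For inactive $i$ the right side is negative, so \eqref{eq:gainlow} holds for both values of $i$.

Now put $\hat g=\hat f-f_\lambda$ and $\mathsf e=\|\hat f-f^\star\|=\|\hat g-b\|$. By \eqref{eq:strong} and \eqref{eq:loc}, $\hat g$ satisfies \eqref{eq:W}. We apply \eqref{eq:noise} to $\hat g-b$, so that the large constant $C_\kappa$ multiplies the true error. Since $\cE(\hat f)\ge\frac12\|\hat g\|^2\ge\frac14\|b\|^2-\frac12\mathsf e^2$,
\begin{align*}
\mathsf G&\le\langle\xi,\hat g-b\rangle_N+\langle\xi,b\rangle_N-\cE(\hat f)+\tau r^2\\
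&\le C_\kappa r(\mathsf e+\sqrt\tau\,r)+(A^2+2)\kappa r^2-\tfrac14\|b\|^2+\tfrac12\mathsf e^2 .
\end{align*}
Take $\tau$ so small that also $C_\kappa\sqrt\tau\le\kappa$. Combining with \eqref{eq:gainlow} gives
\[
\frac18\|b\|^2+\frac{\alpha^2}{10}\eps^2\max\{k_1,k_2\}\le C_\kappa r\,\mathsf e+\tfrac12\mathsf e^2+(A^2+5)\kappa r^2 .
\]
Because $r^2\ge2\eps^2$, the left side is at least $c_3r^2$, where $c_3$ does not depend on $\kappa$. Choose $\kappa=c_3/(2A^2+10)$. Then $\mathsf e\ge cr$. \qed

\section{Technical Background}\label{sec:tools}

\subsection{Tools from harmonic analysis}

\begin{Lemma}\label{lem:cosine}
For $u\in L^2(\bP_X)$, $\phi\in H^s$ and $f\in\cF$,
\[
\|T^*u\|_{H^s}\le C\|u\|,\qquad\Big|\int\phi\,d\nu_f\Big|\le C\|\phi\|_{H^s}\|f\|,\qquad\Lip(f)\le\|\nu_f\|_1+C\|f\| .
\]
Moreover $\phi\in\cF$ and $\|\nu_\phi\|_1\le C\|\phi\|_{H^s}$.
\end{Lemma}

\begin{proof}
The cosine transform $u\mapsto\int|v\cdot x|u(x)\,dx$ annihilates odd functions. It multiplies spherical harmonics of even degree $k$ by a number of absolute value $\asymp(1+k)^{-s}$; see \cite[Section 3.4]{Gro96} or \cite[Appendix D]{Bach17}. It is therefore an isomorphism from the even part of $L^2(\mathbb S^d)$ onto $H^s$. This gives the first and the last assertion.

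If $\phi$ is the transform of the even function $u$, then $\int\phi\,d\nu_f=\int uf\,dx$. This gives the second assertion, and shows that $f$ determines $\nu_f$. The linear term of $f$ is its odd part, so its slope is at most $C\|f\|$. This gives the third.
\end{proof}

A \emph{bump of scale} $\ell\le1$ is a smooth function on $\Theta$, supported in a ball of radius $C\ell$, whose derivatives of order $t\le s+2$ are bounded by $C\ell^{-t}$.

\begin{Lemma}\label{lem:bumps}
Let $\chi_i$ be finitely many bumps of dyadic scales $\ell_i$, whose supports have bounded overlap at each scale. Then, for real $c_i$ and $f\in\cF$,
\[
\Big\|\sum_ic_i\ell_i^{3/2}\chi_i\Big\|_{H^s}^2\le C\sum_ic_i^2,\qquad\sum_i\Big(\ell_i^{3/2}\int\chi_i\,d\nu_f\Big)^2\le C\|f\|^2 .
\]
\end{Lemma}

\begin{proof}
Let $F_j$ be the part of the sum at scale $2^{-j}$, and let $a_j$ be the Euclidean norm of its coefficients. Then $\|F_j\|_{H^t}\le C2^{j(t-s)}a_j$ for integers $0\le t\le s+2$. By interpolation the same holds for $t=s\pm\frac12$. For $i\le j$,
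\[
|\langle F_i,F_j\rangle_{H^s}|\le\|F_i\|_{H^{s+1/2}}\|F_j\|_{H^{s-1/2}}\le C2^{-(j-i)/2}a_ia_j .
\]
Summing gives the first bound. The second follows by duality from Lemma~\ref{lem:cosine}.
\end{proof}

We also use the product estimate \cite[Corollary 2.54]{BCD11}, transferred to $\Theta$ by a partition of unity:
\begin{equation}\label{eq:product}
\|\phi\psi\|_{H^s}\le C\big(\|\phi\|_\infty\|\psi\|_{H^s}+\|\psi\|_\infty\|\phi\|_{H^s}\big).
\end{equation}

\begin{Lemma}[\cite{DP88}; {\cite[Chapter 3]{Coh03}}]\label{lem:spline}
Let $\mathsf B$ be a tensor-product cardinal B-spline of fixed order larger than $s+3$. It is compactly supported, of class $C^2$, and polynomial on each unit lattice cube. Every $\phi\in H^s(\R^d)$ has an expansion
\[
\phi=\sum_{i\ge0}\sum_{k\in\mathbb Z^d}c_{ik}2^{-i(s-d/2)}\mathsf B(2^i\cdot-k),\qquad\sum_{i,k}c_{ik}^2\le C\|\phi\|_{H^s}^2 .
\]
\end{Lemma}

Since $s-d/2=3/2$, this series converges in $C^1$.

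\subsection{A tool from real algebraic geometry}

The next statement combines definable choice, the $C^1$ monotonicity theorem and uniform finiteness \cite[Chapters 3, 6 and 7]{vdD98}.

\begin{Lemma}\label{lem:sa}
Let $(S_\alpha)$ be a semi-algebraic family of subsets of $\R^d$. Let $t_\alpha:S_\alpha\to\R$ and $F_\alpha:S_\alpha\to\R^d$ be semi-algebraic jointly in $(\alpha,x)$. There is $M$ such that every $t_\alpha(S_\alpha)$ is a union of at most $M$ points and open intervals with the following property. On each interval there is a $C^1$ curve $x(t)\in S_\alpha$ with $t_\alpha(x(t))=t$, along which every coordinate of $F_\alpha$ is monotone.
\end{Lemma}

\subsection{Probabilistic inequalities}

Let $y$ be a standard Gaussian vector in a Euclidean space.
\begin{enumerate}
\item \emph{\v Sid\'ak} \cite{Sid67}: $\bP\{|y\cdot u_i|\le t_i\text{ for all }i\}\ge\prod_i\bP\{|y\cdot u_i|\le t_i\}$ for any countable family.
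\item \emph{Maurey} \cite{Mau91}: $\E\exp(\dist(y,\mathcal K)^2/4)\le1/\bP\{y\in\mathcal K\}$ for every Borel set $\mathcal K$.
\item \emph{Sudakov} \cite{BLM13}: $\E\max_{u\in\cP}y\cdot u\ge c\delta\sqrt{\log|\cP|}$ if $\cP$ is $\delta$-separated.
\item \emph{Talagrand} \cite{BLM13}: consider a separable class of functions bounded by $U$, with second moments at most $v$. Let $\Delta$ be the largest absolute deviation of their empirical means from their expectations. Then $\Delta\le2\E\Delta+C(\sqrt{vt/N}+Ut/N)$ with probability at least $1-e^{-t}$.
\end{enumerate}

\section{Tuning and examples}\label{sec:rest}

\subsection{Proof of Theorem~\ref{thm:three}}

Taking $f=f_\lambda$ in the definition of $\ENT$ gives $\BIAS+\VAR+\ENT\le2r^2$. Conversely, let $f\in\cF$, and apply Lemma~\ref{lem:partition} to $\nu_f$ and $\lambda$. Item 3 of that lemma and the left inequality of Lemma~\ref{lem:key} give
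\begin{align*}
\eps^2|J_\star|&\le C\eps^2n+C\int\omega\,d|\nu_f|+C\big(\eps\sqrt n+\|b\|\big)\big(\|f-f^\star\|+\|b\|\big)\\
&\le C\big(\eps^2n+\|b\|^2+\|f-f^\star\|^2\big).
\end{align*}
Here $\eps^2n=\eps^2(1+|J(\nu_f)|)+\VAR(\lambda)$. Taking the infimum over $f$ proves the equivalence.

For $\lambda<\lambda'$, adding the optimality inequalities of $f_\lambda$ and $f_{\lambda'}$ gives $\|\nu_{\lambda'}\|_1\le\|\nu_\lambda\|_1$. The optimality of $f_\lambda$ then gives $\BIAS(\lambda)\le\BIAS(\lambda')$. \qed

\subsection{The regime of small $\lambda$}

From now on $f^\star\in\cF$ is fixed and not linear, and $M=\|\nu^\star\|_1$. In this subsection, $\lessapprox$ hides powers of $\log N$ and constants depending on $d,K,\sigma,M$.

\begin{Proposition}\label{prop:small}
With probability tending to one, $\|\hat f-f^\star\|^2\gtrapprox V_N$ for all $\lambda>0$ with $\VAR(\lambda)>V_N$.
\end{Proposition}

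\begin{proof}
\textbf{Stochastic argument.} Three statements hold with probability tending to one.

(a) \emph{For all dyadic $\delta\in[1/N,1/2]$ and all $h\in\cF$,}
\[
|\langle\xi,h\rangle_N|\lessapprox\eps\big(\delta^{-d/2}\|h\|+\delta^{3/2}\|\nu_h\|_1\big).
\]
Let $\mathsf A_\delta$ average over caps of radius $\delta$ and multiply by the factor in $[1,2]$ that makes it fix linear functions. Then $\langle\xi,\mathsf A_\delta h\rangle_N=\int h\,\Xi\,dx$ for a random function $\Xi$ with $\E\int\Xi^2dx\le C\eps^2\delta^{-d}$. Markov's inequality and a union bound over $\delta$ give the first term.

Let $\varphi_v(x)=|v\cdot x|$. The function $\varphi_v-\mathsf A_\delta\varphi_v$ vanishes where $|v\cdot x|>\delta$, is bounded by $5\delta$, and is $3$-Lipschitz in $v$. Bernstein's inequality on an $N^{-3}$-net of $\Theta$ gives
\[
\sup_v|\langle\xi,\varphi_v-\mathsf A_\delta\varphi_v\rangle_N|\lessapprox\eps\delta^{3/2}+\delta/N\lessapprox\eps\delta^{3/2}.
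\]
Integrating against $\nu_h$ gives the second term.

(b) Call a dyadic $\delta$ \emph{admissible} if $\log^2N\le\delta^{-d}\le N/\log^2N$. \emph{For each admissible $\delta$ there is $g_\delta\in\cF$ with}
\[
\|\nu_{g_\delta}\|_1\le L_\delta:=C\eps\delta^{-d-3/2},\qquad\langle\xi,g_\delta\rangle_N-\tfrac12\|g_\delta\|_N^2\ge G_\delta:=c\eps^2\delta^{-d}.
\]
Take $\asymp\delta^{-d}$ bumps $0\le\chi_j\le1$ of scale $\delta$ with disjoint supports, each equal to $1$ on a ball of radius $c\delta$. Put $g_\delta=\alpha\eps\delta^{-d/2}\sum_j\sign(\langle\xi,\chi_j\rangle_N)\chi_j$. Chernoff's bound gives $\|\chi_j\|_N^2\ge c\delta^d$ for all $j$. Given the design, the variables $\langle\xi,\chi_j\rangle_N$ are independent Gaussians. Hence $\langle\xi,g_\delta\rangle_N\ge c\alpha\eps^2\delta^{-d}$ outside probability $\exp(-c\delta^{-d})$. Also $\|g_\delta\|_N^2\le\alpha^2\eps^2\delta^{-d}$, so a small constant $\alpha$ gives the second inequality. The first follows from Lemmas~\ref{lem:cosine} and~\ref{lem:bumps}.

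(c) \emph{For all $\lambda$, $\|\nu_{\hat f}\|_1\lessapprox N^{1/2+3/(2d)}+N^{3/d}$.} Let $\delta_i$ be the distance in $\Theta$ from $X_i$ to the nearest other design point. Disjoint bumps of scales $\asymp\delta_i$ give a function $g$ with $g(X_i)=\xi_i$ and $\|\nu_g\|_1^2\le C\sum_i\xi_i^2\delta_i^{-3}$. Since $\bP\{\delta_i\le t\}\le CNt^d$, all $\delta_i$ exceed $t_0=(N^2\log N)^{-1/d}$ with probability tending to one, and
\[
\E\big[\delta_i^{-3}\mathbf 1_{\delta_i\ge t_0}\big]\lessapprox N^{3/d}+N^{6/d-1}.
\]
Markov's inequality bounds $\|\nu_g\|_1$. The function $f^\star+g$ has zero training loss, so $\|\nu_{\hat f}\|_1\le M+\|\nu_g\|_1$.

\textbf{Deterministic argument.} Let $\delta_\ast$ be dyadic and within a factor $2$ of $C'(\eps^2/V_N)^{1/d}$. It is admissible, $G_{\delta_\ast}\gtrapprox V_N$, and $L_{\delta_\ast}\to\infty$. If the constant $C'$ is large, then $\VAR(\lambda)>V_N$ implies $\lambda(M+L_{\delta_\ast})\le G_{\delta_\ast}/2$.

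Let $\delta$ be the smallest admissible scale at most $\delta_\ast$ such that $M+L_\delta\le\|\nu_{\hat f}\|_1$. If there is none, put $\delta=\delta_\ast$. In both cases, $L(\hat f)\le L(f^\star+g_\delta)$ gives
\[
\langle\xi,h\rangle_N\ge G_\delta/2\qquad\text{for }h=\hat f-f^\star .
\]
If $\delta/2$ is admissible, then $\|\nu_h\|_1\le CL_\delta$. Apply (a) at a scale smaller than $\delta$ by a large power of $\log N$. Its second term is then at most $G_\delta/4$, and we obtain $\|h\|^2\gtrapprox\eps^2\delta^{-d}\gtrapprox V_N$.

Otherwise $G_\delta\gtrapprox1$. Apply (a) and (c) at a scale smaller than $\delta'=\min\{N^{-1/d},N^{1/3-2/d}\}$ by a large power of $\log N$. This is allowed because $\delta'\ge N^{-2/3}$. We obtain $\|h\|^2\gtrapprox N\delta'^d\ge N^{-1/3}\ge V_N$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

Here $O(\cdot)$ may depend on $f^\star$ and $\sigma$. Comparing $f_\lambda$ with $f^\star$ gives
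\begin{equation}\label{eq:slow}
\BIAS(\lambda)\le2\lambda\big(M-\|\nu_\lambda\|_1\big).
\end{equation}
At most $\min\{C\ell^{-d},M\ell^{3/2}/\eps\}$ cubes of side $\ell$ belong to $J(\nu^\star)$. Summing over $\ell$ gives $\ENT=O(\rho_N)$. Also, $\VAR(\lambda)$ is a constant multiple of $\rho_N(\rho_N/\lambda)^{2d/3}$. Theorem~\ref{thm:three} therefore gives $r^2=O(\lambda+\VAR(\lambda))$ and $r_\opt^2=O(\rho_N)$.

By \eqref{eq:slow} and Lemma~\ref{lem:cosine}, $\Lambda=O(1+\VAR(\lambda)/\lambda)$. Since $\lambda^d=\eps^{d+3}\VAR(\lambda)^{-3/2}$,
\[
\Lambda^dr^2=O\big(\lambda+N^{(d+3)/2}\,\VAR(\lambda)^{d+5/2}\big).
\]
This tends to zero if $\lambda\to0$ and $\VAR(\lambda)\le V_N$, so Assumption~\ref{ass} holds for large $N$.

Next, let $f$ attain $\ENT$ up to a factor $2$. Then $\|f-f^\star\|\to0$, so $\|\nu_f\|_1\ge M/2$ for large $N$ by Lemma~\ref{lem:cosine} and the density of $H^s$ in $C(\Theta)$. At each level, some cube then has $|\nu_f|(Q)\ge cM\ell_Q^d$. This cube belongs to $J(\nu_f)$ as long as $cM\ell_Q^{d+3/2}>\eps$. Hence, for large $N$,
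\begin{equation}\label{eq:log}
\ENT\ge c\eps^2\log N .
\end{equation}
The probabilities in Theorems~\ref{thm:upper} and~\ref{thm:lower} thus tend to one, which proves item 1.

The lower bound in item 2 follows from item 1, Proposition~\ref{prop:small}, and the fact that $V_N/\rho_N$ is a positive power of $N$. For the upper bound, choose $\lambda_N$ with $r^2(\lambda_N)\le2r_\opt^2$. Then $\VAR(\lambda_N)\le V_N$ eventually, and $\BIAS(\lambda_N)\to0$. The bias is positive for every $\lambda>0$, because $b=0$ would give $\eta=0$, hence $\nu_\lambda=0$ and $f^\star$ linear. By monotonicity $\lambda_N\to0$, and item 1 applies. \qed

\subsection{Examples}

We use the standard bound on the bias under a source condition. Suppose that $\eta_0\in H^s$ satisfies $|\eta_0|\le1$ and $\int\eta_0\,d\nu^\star=M$. Then $M-\|\nu_\lambda\|_1\le\int\eta_0\,d(\nu^\star-\nu_\lambda)\le C\|\eta_0\|_{H^s}\|b\|$. By \eqref{eq:slow},
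\begin{equation}\label{eq:source}
\BIAS(\lambda)\le C\lambda^2\|\eta_0\|_{H^s}^2 .
\end{equation}

\paragraph{Example~\ref{ex:teacher}.} A smooth $\eta_0$ as above exists, so $\BIAS(\eps)+\VAR(\eps)=O(\eps^2)$. For large $N$ we have $|J(\nu^\star)|\le Cm\log N$. Theorem~\ref{thm:three} gives the upper bound.

For the lower bound, fix balls $B_1,\dots,B_m$ about the atoms, at positive distance from each other. Let $a_i$ be the masses of the atoms. If $f$ attains $\ENT$ up to a factor $2$, testing against fixed bumps shows that $|\nu_f|(B_i)\ge|a_i|/2$ for large $N$. At every sufficiently fine level, there are then $m$ distinct cubes with masses at least $c|a_i|\ell^d$. They belong to $J(\nu_f)$ for at least $c\log N$ levels. Thus $\ENT\ge c\eps^2m\log N$. The statement for general targets is \eqref{eq:log}.

\paragraph{Example~\ref{ex:positive}.} Taking $\eta_0\equiv1$ gives $r^2(\eps)\le C\eps^2(1+|J(\nu^\star)|)$. Conversely, let $f\in\cF$, and apply Lemma~\ref{lem:partition} to $\nu_f$ with $\lambda=\eps$, so that $n=2+|J(\nu_f)|$. Since $\nu^\star\ge0$, Lemma~\ref{lem:cosine} gives
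\[
\eps^2|J(\nu^\star)|\le C\eps^2n+C\int\omega\,d\nu^\star\le C\eps^2n+C\eps\sqrt n\,\|f-f^\star\| .
\]
Hence $\ENT\ge c\eps^2(1+|J(\nu^\star)|)$.

Now let $\nu^\star$ be Ahlfors regular of dimension $D$. At side $\ell$, there are $O(\ell^{-D})$ cubes of positive mass, and each has mass $O(\ell^D)$. Consequently, a number of them of order $\ell^{-D}$ have mass of order $\ell^D$. So $|J(\nu^\star)|$ is of order $\eps^{-2D/(2D+3)}$. For $f^\star(x)=|Px|$, the measure $\nu^\star$ is uniform on the directions in the range of $P$.

\paragraph{Example~\ref{ex:dichotomy}.} Define $\ell_0$ by $\ell_0^{d+3/2}=\eps$, so that $\eps^2\ell_0^{-d}$ is of order $\rho_N$.

Suppose first that $\nu^\star$ is singular, and fix $t>1$. The levels with $\ell/\ell_0\notin[1/t,t]$ contribute at most $C(t^{-d}+Mt^{-3/2})\ell_0^{-d}$ cubes to $J(\nu^\star)$. On the other levels, a cube of $J(\nu^\star)$ has $|\nu^\star|(Q)>t^{-d-3/2}\ell_Q^d$. By the differentiation theorem for singular measures, the total volume of such cubes tends to zero. Letting $t\to\infty$ gives $|J(\nu^\star)|=o(\ell_0^{-d})$, so $\ENT=o(\rho_N)$.

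As $\lambda\to0$, we have $f_\lambda\to f^\star$, so $\nu_\lambda\to\nu^\star$ in the weak-$*$ topology and $\|\nu_\lambda\|_1\to M$. By \eqref{eq:slow}, $\BIAS(\lambda)=o(\lambda)$. Taking $\lambda=t\rho_N$ with $t$ arbitrarily large gives $r_\opt^2=o(\rho_N)$.

Suppose now that $\nu^\star$ is not singular. By Lebesgue's differentiation theorem there is $c'>0$ such that, for all small dyadic $\ell$, at least $c'\ell^{-d}$ cubes of side $\ell$ satisfy $|\int\chi_Q\,d\nu^\star|\ge c'\ell^d$. Let $C_3$ bound the number of neighbours of a cube. Choose $\ell$ of order $\ell_0$ with $c'\ell^{d+3/2}\ge2C_3\eps$.

Fix $f\in\cF$. Each of these cubes either has a neighbour in $J(\nu_f)$, or satisfies
\[
\ell^{3/2}\Big|\int\chi_Q\,d(\nu^\star-\nu_f)\Big|\ge C_3\eps .
\]
By Lemma~\ref{lem:bumps}, $c'\ell^{-d}\le C|J(\nu_f)|+C\|f-f^\star\|^2/\eps^2$. Hence $\ENT$ is at least of order $\rho_N$. Together with $r_\opt^2=O(\rho_N)$, this completes the proof.

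\end{document}
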